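# A Short Consistency Proof for Stochastic Neural Networks with Missing Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Fang and Liang (2026) estimate mean potential outcomes by imputing a missing confounder with a sparse stochastic neural network, called CI-StoNet. Their main theorem states that this estimator is consistent. Its proof rests on the convergence theory of an auxiliary stochastic imputation algorithm. We give a direct proof. By Jensen's inequality, the observed likelihood increases along the deterministic orbit of the population EM map until the orbit is close to the true parameter. Every distant parameter therefore loses an amount of order $n$ in log-likelihood, while the prior can recover only $o(n)$. The only outside tools are two textbook inequalities for random signs, and the conclusion holds with a single imputation per subject. We also make explicit two conditions that the original proof uses tacitly, and show that neither can be omitted.

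## 1 Introduction

In an observational study, the effect of a treatment $A$ on an outcome $Y$ can be recovered by adjusting for a variable $Z$ that satisfies overlap and

$$A\perp\!\!\!\perp Y(a)\mid Z$$

(Rosenbaum and Rubin, 1983). When $Z$ is unobserved, it may be modelled as a latent variable. Louizos et al. (2017) did so with a variational autoencoder. D'Amour (2019) showed that a latent model can fit the data perfectly without determining the causal effect, so any guarantee must restrict the model.

Fang and Liang (2026), abbreviated FL below, gave such a guarantee for CI-StoNet in their Theorem 1. They obtain parameter consistency from the theory of the imputation-regularized optimization (IRO) algorithm of Liang et al. (2018). That theory controls the imputation noise over all iterations, proves that every penalized update is consistent, and propagates the errors along a Markov chain. FL add an expansion of the prior and transfer the conclusion from the chain to the posterior mode.

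The closest other work is that of Balakrishnan et al. (2017), who treat the sample EM algorithm as a perturbation of a contracting population map. Mallik (2026) extends their approach to models with symmetries. These analyses also track the distance of sample-based iterates from the target.

In this paper, we track the *sample likelihood* along the *population iterates*. The EM inequality of Dempster et al. (1977) then gives a uniform likelihood gap of the kind used by Wald (1949). This has three advantages.

(i) **No stochastic algorithm.** The proof needs no Markov chain, no concentration bound for imputed data and no recursion for errors. It applies to the posterior mode directly.

(ii) **One bound on the prior.** The prior is estimated only at the true parameter, in one line. No lower bound on the nonzero weights is needed.

(iii) **Any number of imputations.** Convergence is uniform in the number of Monte Carlo draws, which need not tend to infinity.

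## 2 Consistency of CI-StoNet

### 2.1 The Model and the Estimator

The model is

$$Z=\mu_1(A,\theta)+e_z,\qquad Y=\mu_2(Z,A,\theta)+e_y. \tag{1}$$

Here $\mu_1,\mu_2$ are neural networks, $A,e_z,e_y$ are independent, and the errors are centred Gaussian with given covariances $\sigma_z^2I$ and $\sigma_y^2I$. The treatment may be discrete, continuous or mixed. The weights range over $\Theta_n\subset\mathbb R^{K_n}$, which is reduced modulo loss-invariant transformations as in FL's Remark A1. The networks and the true parameter may change with $n$. Suprema are assumed measurable.

Write $P_\theta$ for the law of $(A,Z,Y)$ and $D=(A,Y)$ for the observed part. The complete and observed log-likelihoods are

$$\ell_\theta=\log\pi(Z,Y\mid A,\theta),\qquad L_n(\theta)=\frac1n\sum_{i=1}^n\log\pi(Y_i\mid A_i,\theta).$$

**Assumption 1.** The observations $D_1,\dots,D_n$ are i.i.d. from (1), with a true parameter $\theta^*\in\Theta_n$ that has $m_n$ nonzero coordinates.

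The prior is $\pi(\theta)=\prod_jp(\theta_j)$, where $p$ is the density of $(1-\lambda_n)N(0,\sigma_0^2)+\lambda_nN(0,\sigma_1^2)$ and $\sigma_0\le\sigma_1$. From the conditions of FL's Theorem A1 we retain only that, for some $c>1$ and all large $n$,

$$K_n/n\to\infty,\qquad m_n\log(K_n/n)=o(n),\qquad \min(\lambda_n,\sigma_0)\ge(n/K_n)^c,\qquad \sigma_1=O(1). \tag{2}$$

Let $\hat\theta_n$ be the posterior mode or, more generally, any estimator in $\Theta_n$ with

$$nL_n(\hat\theta_n)+\log\pi(\hat\theta_n)\ge nL_n(\theta^*)+\log\pi(\theta^*)-o_p(n). \tag{3}$$

FL use the limit of their training algorithm, which they identify with the posterior mode in the proof of their Theorem A1. This also follows from their drift condition (Assumption A5), centred at that limit and signed for an ascent algorithm. It then reads $\langle\theta-\hat\theta_n,\nabla\log\pi(\theta\mid\text{data})\rangle\le-\delta\|\theta-\hat\theta_n\|^2$, so the posterior density decreases along every segment leaving $\hat\theta_n$.

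Fix a treatment level $a$ and put $g_\theta(A,e)=\mu_2(\mu_1(A,\theta)+e,\,a,\,\theta)$. The mean potential outcome and FL's estimator of it are

$$\psi(P_\theta)=\mathbb E\,g_\theta(A,e_z),\qquad \hat\psi=\frac1{n\mathcal M}\sum_{i=1}^n\sum_{l=1}^{\mathcal M}g_{\hat\theta_n}(A_i,e_{il}),$$

where the $e_{il}$ are independent copies of $e_z$, drawn independently of the data.

### 2.2 Theoretical Guarantees

#### 2.2.1 Regularity and Identifiability

Let $R_\vartheta$ be the law obtained by drawing $D$ from the true model and then $Z$ from $\pi(\cdot\mid D,\vartheta)$. Define

$$q_{\theta,\vartheta}(D)=\mathbb E_{R_\vartheta}[\ell_\theta\mid D],\qquad G(\theta\mid\vartheta)=\mathbb E\,q_{\theta,\vartheta}(D),\qquad M(\vartheta)=\arg\max_{\theta\in\Theta_n}G(\theta\mid\vartheta).$$

Thus $M$ is the population EM map. FL impose the regularity conditions (A1)–(A3) of Liang et al. (2018). From (A2) and (A3) we need the following part.

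**Assumption 2.**

(i) For all $\theta,\vartheta$ we have $|q_{\theta,\vartheta}|\le F_n$, where the sequence $F_n(D)$ is uniformly integrable.

(ii) For all $b,\varepsilon>0$, the class $\{q_{\theta,\vartheta}1_{\{F_n\le b\}}\}$ has an $\varepsilon$-covering number $N_n(b,\varepsilon)$ in the empirical $L_1$ norm with $\log N_n(b,\varepsilon)=o_p(n)$.

(iii) $\sup_{n,\theta,\vartheta}\mathbb E_{R_\vartheta}(\ell_\theta-q_{\theta,\vartheta})^2<\infty$.

Next come FL's separation and contraction conditions, their Assumptions A7 and A8.

**Assumption 3.**

(i) The maximizer $M(\vartheta)$ exists and is unique. For each $r>0$ there is $\delta(r)>0$ such that, for all large $n$,
$$G(M(\vartheta)\mid\vartheta)-G(\theta\mid\vartheta)\ge\delta(r)\quad\text{whenever }\|\theta-M(\vartheta)\|\ge r.$$

(ii) For some $\rho<1$ and all large $n$, the map $M$ is $\rho$-Lipschitz.

FL phrase (i) at the iterates of the IRO algorithm, whose starting point is arbitrary; we read it as holding at every possible iterate $\vartheta$. They express (ii) through a bound on the Jacobian of $M$.

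Finally, because $K_n\to\infty$, two conditions left tacit in FL's proof have to be stated. Let $\mathcal B(r)=\{\theta\in\Theta_n:\|\theta-\theta^*\|\le r\}$.

**Assumption 4.**

(i) (Continuity and integrability.) For every sequence $r_n\to0$, under the true law,
$$\sup_{\theta\in\mathcal B(r_n)}\big(|\ell_\theta-\ell_{\theta^*}|+\|g_\theta-g_{\theta^*}\|\big)\overset p\to0,$$
and $\sup_{\theta\in\mathcal B(r_n)}\|g_\theta\|$ is uniformly integrable for large $n$.

(ii) (Slab width.) $\|\theta^*\|^2=o(n\sigma_1^2)$.

**Remark 1.** FL pass from the parameters to $\psi$ by continuity of the networks and the law of large numbers, and condition (A1) makes $\ell_\theta$ continuous. Part (i) expresses these properties for a model that changes with $n$.

Part (ii) is necessary for the conclusion of FL's Lemma A4, which at $\theta^*$ reads $\log\pi(\theta^*)+K_n\log(\sqrt{2\pi}\sigma_0)=o(n)$. Indeed, the left side is at most $-\|\theta^*\|^2/(2\sigma_1^2)$.

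Both parts hold automatically for a fixed true ReLU or tanh network inside architectures of arbitrary width, provided $\mathbb E\|A\|<\infty$ and $\sigma_1\asymp1$. Appendix A2 proves this, allowing growing true networks as well. It also shows that the theorem fails if either part is deleted.

#### 2.2.2 The Estimation Error

**Theorem 1** (FL's Theorem 1). *Suppose that Assumptions 1–4 and conditions (2)–(3) hold. Then, for every $t>0$,*

$$\sup_{\mathcal M\ge1}\ \mathbb P\big(\|\hat\psi-\psi(P_{\theta^*})\|>t\big)\to0\qquad\text{as }n\to\infty.$$

*In particular, $\|\hat\psi-\psi(P_{\theta^*})\|\overset p\to0$ as $n,\mathcal M\to\infty$.*

The proof is in Appendix A1. It also gives FL's Theorem A1, the consistency of $\hat\theta_n$. FL's causal assumptions (ignorability, SUTVA and overlap) serve only to interpret $\psi(P_{\theta^*})$ as $\mathbb E[Y(a)]$.

**Remark 2.** Assumption 3 contains an identifiability requirement. If $\vartheta$ and $\theta^*$ give the same law of $D$, then $R_\vartheta=P_\vartheta$. Both parameters are then fixed points of $M$, and so they coincide.

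For example, take $\mu_1=\alpha A$, $\mu_2=Z+\beta A$, unit variances and $A$ uniform on $[0,1]$. The data determine only $\alpha+\beta$, so Assumption 3 fails when both coefficients are free. When $\beta$ is known, it holds with $M(\alpha)=(\alpha+\alpha^*)/2$.

## 3 Conclusion

The consistency of CI-StoNet follows from comparing a likelihood gap of order $n$ with a prior cost of $o(n)$. The gap comes from adding up Jensen's inequality along a deterministic orbit.

The result shares the limitations of FL's theorem. It gives no rate, and identifiability is assumed through the contraction condition. Their separate bound for misspecified models is not treated here; under Assumption 1 the misspecification error is zero.

## References

- S. Balakrishnan, M. J. Wainwright and B. Yu (2017). Statistical guarantees for the EM algorithm: From population to sample-based analysis. *Annals of Statistics* 45, 77–120.
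- A. D'Amour (2019). On multi-cause causal inference with unobserved confounding: Counterexamples, impossibility, and alternatives. arXiv:1902.10286.
- A. P. Dempster, N. M. Laird and D. B. Rubin (1977). Maximum likelihood from incomplete data via the EM algorithm. *JRSS B* 39, 1–38.
- Y. Fang and F. Liang (2026). Stochastic neural networks for causal inference with missing confounders. *ICLR*; arXiv:2603.01230.
- F. Liang, B. Jia, J. Xue, Q. Li and Y. Luo (2018). An imputation-regularized optimization algorithm for high dimensional missing data problems and beyond. *JRSS B* 80, 899–926. Conditions are numbered as in arXiv:1802.02251.
- C. Louizos, U. Shalit, J. Mooij, D. Sontag, R. Zemel and M. Welling (2017). Causal effect inference with deep latent-variable models. *NeurIPS*.
- K. Mallik (2026). Quotient EM under misspecification: Tight local rates and finite-sample bounds in general integral probability metrics. arXiv:2601.01051.
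- P. Massart (2000). Some applications of concentration inequalities to statistics. *Annales de la Faculté des Sciences de Toulouse* 9, 245–303.
- W. K. Newey and D. McFadden (1994). Large sample estimation and hypothesis testing. *Handbook of Econometrics* 4, 2111–2245.
- P. R. Rosenbaum and D. B. Rubin (1983). The central role of the propensity score in observational studies for causal effects. *Biometrika* 70, 41–55.
- A. W. van der Vaart and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.
- A. Wald (1949). Note on the consistency of the maximum likelihood estimate. *Annals of Mathematical Statistics* 20, 595–601.

# Appendix

## A1 Theoretical Proofs

Lemma A1 disposes of two routine error terms. Theorem A1 contains the main argument and shows that $\hat\theta_n$ is consistent. Theorem 1 then follows from Markov's inequality.

### A1.1 Two Error Terms

Define

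$$\Delta_n=\sup_{\theta,\vartheta}\Big|\frac1n\sum_{i=1}^nq_{\theta,\vartheta}(D_i)-G(\theta\mid\vartheta)\Big|,\qquad \omega(r)=\limsup_{n\to\infty}\sup_{\vartheta\in\mathcal B(r)}\big|G(\vartheta\mid\vartheta)-G(\theta^*\mid\vartheta)\big|.$$

**Lemma A1.** *Under Assumptions 1, 2 and 4(i): (a) $\Delta_n\overset p\to0$; (b) $\omega(r)\to0$ as $r\to0$.*

*Proof.* (a) This is the usual Glivenko–Cantelli argument. Let $\xi_i$ be independent uniform signs and put $S(q)=|n^{-1}\sum_i\xi_iq(D_i)|$. We use two standard inequalities:

- $\mathbb E\Delta_n\le2\,\mathbb E\sup_{\theta,\vartheta}S(q_{\theta,\vartheta})$ (van der Vaart and Wellner, 1996, Lemma 2.3.1).
- Given the data, the expected maximum of $S$ over $N$ functions bounded by $b$ is at most $b\min\{1,\sqrt{2\log(2N)/n}\}$ (Massart, 2000).

Split each $q_{\theta,\vartheta}$ according to whether $F_n\le b$. Replace the bounded part by a nearest element of an $\varepsilon$-net, clipped to $[-b,b]$. This gives

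$$\mathbb E\Delta_n\le2\,\mathbb E[F_n1_{\{F_n>b\}}]+2\varepsilon+2b\,\mathbb E\min\Big\{1,\sqrt{2\log(2N_n(b,\varepsilon))/n}\Big\}.$$

Let $n\to\infty$, then $\varepsilon\to0$ and $b\to\infty$.

(b) Take any deterministic sequence $\vartheta=\vartheta_n$ with $\|\vartheta-\theta^*\|\to0$, and put $U=\ell_\vartheta-\ell_{\theta^*}$. It suffices to show that $\mathbb E_{R_\vartheta}U\to0$.

By Assumption 4(i), $U\to0$ in $P_{\theta^*}$-probability. Hence $\mathrm{TV}(P_\vartheta,P_{\theta^*})=\mathbb E_{P_{\theta^*}}(1-e^U)_+\to0$. Redrawing $Z$ from $\pi(\cdot\mid D,\vartheta)$ sends $P_{\theta^*}$ to $R_\vartheta$, preserves $P_\vartheta$, and cannot increase total variation. Therefore $\mathrm{TV}(R_\vartheta,P_{\theta^*})\le2\,\mathrm{TV}(P_\vartheta,P_{\theta^*})\to0$, and $U\to0$ in $R_\vartheta$-probability too.

Under $R_\vartheta$, Assumption 2 makes $U$ the sum of a term bounded by $2F_n$ and a term bounded in $L^2$. So $U$ is uniformly integrable, and its mean tends to zero. ∎

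### A1.2 Consistency of $\hat\theta_n$

**Theorem A1.** *Under the hypotheses of Theorem 1, $\|\hat\theta_n-\theta^*\|\overset p\to0$.*

*Proof.* **Step 1 (one EM step).** We have $\pi(Y\mid A,\theta)/\pi(Y\mid A,\vartheta)=\mathbb E_{R_\vartheta}[e^{\ell_\theta-\ell_\vartheta}\mid D]$. Jensen's inequality therefore gives, for all $\theta,\vartheta$,

$$L_n(\theta)-L_n(\vartheta)\ge G(\theta\mid\vartheta)-G(\vartheta\mid\vartheta)-2\Delta_n. \tag{4}$$

Since $G(\theta^*\mid\theta^*)-G(\theta\mid\theta^*)=\mathrm{KL}(P_{\theta^*},P_\theta)\ge0$, we have $M(\theta^*)=\theta^*$. Thus $\|M(\vartheta)-\theta^*\|\le\rho\|\vartheta-\theta^*\|$, and so $\|\vartheta-M(\vartheta)\|\ge(1-\rho)\|\vartheta-\theta^*\|$. Put $\kappa(r)=\delta((1-\rho)r)$. For fixed $r$ and large $n$, Assumption 3(i) and (4) yield

$$L_n(M(\vartheta))-L_n(\vartheta)\ge\kappa(r)-2\Delta_n\qquad\text{whenever }\|\vartheta-\theta^*\|\ge r. \tag{5}$$

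**Step 2 (the whole orbit).** Fix $\varepsilon>0$ and set $\eta=\kappa(\varepsilon)/4$. By Lemma A1(b), choose $r\in(0,\varepsilon)$ with $\omega(r)<\eta$. Take $n$ large and work on the event $2\Delta_n\le\min\{\eta,\kappa(r)\}$, whose probability tends to one by Lemma A1(a).

Start from any $\theta\notin\mathcal B(\varepsilon)$. Apply $M$ until the orbit first enters $\mathcal B(r)$, which takes finitely many steps by contraction. Then jump to $\theta^*$. Along this path:

- The first step raises $L_n$ by at least $3\eta$, by (5) with radius $\varepsilon$.
- No later application of $M$ lowers $L_n$, by (5) with radius $r$.
- The final jump lowers $L_n$ by at most $2\eta$, by (4) and the choice of $r$.

Adding these up,

$$L_n(\theta^*)-L_n(\theta)\ge\eta\qquad\text{for all }\theta\notin\mathcal B(\varepsilon). \tag{6}$$

**Step 3 (the prior).** Let $\phi$ be the standard normal density. The density $p$ is largest at zero, with $p(0)\le\phi(0)/\sigma_0$, and $p(x)\ge\lambda_n\phi(x/\sigma_1)/\sigma_1$. Hence

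$$\log\frac{\pi(\hat\theta_n)}{\pi(\theta^*)}\le\sum_{j:\,\theta_j^*\ne0}\log\frac{p(0)}{p(\theta_j^*)}\le m_n\log\frac{\sigma_1}{\lambda_n\sigma_0}+\frac{\|\theta^*\|^2}{2\sigma_1^2}=o(n),$$

by (2) and Assumption 4(ii). Now (3) gives $L_n(\theta^*)-L_n(\hat\theta_n)\le o_p(1)$. By (6), $\hat\theta_n\in\mathcal B(\varepsilon)$ with probability tending to one. ∎

### A1.3 Proof of Theorem 1

We use the standard argument for averages with an estimated parameter (compare Newey and McFadden, 1994, Lemma 4.3).

By Theorem A1 there is a deterministic sequence $r_n\to0$ with $\mathbb P(\hat\theta_n\notin\mathcal B(r_n))\to0$. Put $W_n=\sup_{\theta\in\mathcal B(r_n)}\|g_\theta-g_{\theta^*}\|$. Assumption 4(i) gives $\mathbb EW_n\to0$.

Let $\tilde\psi$ be the average defining $\hat\psi$, with $\theta^*$ in place of $\hat\theta_n$ and the same draws $e_{il}$. When $\hat\theta_n\in\mathcal B(r_n)$, the distance $\|\hat\psi-\tilde\psi\|$ is at most the average of the $W_n(A_i,e_{il})$, which has mean $\mathbb EW_n$.

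Split $g_{\theta^*}$ according to whether $\|g_{\theta^*}\|\le b$. The bounded part of $\tilde\psi$ is an average of $n$ i.i.d. vectors of norm at most $b$, one per subject. Its expected distance from its mean is thus at most $b/\sqrt n$. Markov's inequality gives

$$\mathbb P\big(\|\hat\psi-\psi(P_{\theta^*})\|>t\big)\le\mathbb P\big(\hat\theta_n\notin\mathcal B(r_n)\big)+\frac1t\Big(\mathbb EW_n+\frac b{\sqrt n}+2\,\mathbb E\big[\|g_{\theta^*}\|1_{\{\|g_{\theta^*}\|>b\}}\big]\Big).$$

The right side does not involve $\mathcal M$. Let $n\to\infty$ and then $b\to\infty$. ∎

## A2 The Role of Assumption 4

This section is not used in the proof of Theorem 1.

### A2.1 Verification for Standard Networks

**Lemma A2.** *Suppose that Assumption 1 and (2) hold with $\sigma_1\asymp1$, and that the laws of $A,e_z,e_y$ are fixed with $\mathbb E\|A\|<\infty$. Let the networks be feedforward, of bounded depth, with 1-Lipschitz activations vanishing at zero. If the true weight matrices have bounded operator norms and the true bias vectors have bounded norms, then Assumption 4 holds for arbitrary widths.*

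*Proof.* Let $C$ denote constants independent of $n$. The true weights are bounded, so $\|\theta^*\|^2\le Cm_n=o(n)$. This gives (ii).

For $\theta\in\mathcal B(r)$ with $r\le1$, the outputs $h_k,h_k^*$ of layer $k$ under $\theta,\theta^*$ satisfy

$$\|h_k^*\|\le C(1+\|h_{k-1}^*\|),\qquad \|h_k-h_k^*\|\le C\|h_{k-1}-h_{k-1}^*\|+r(1+\|h_{k-1}^*\|),$$

because the operator norm is at most the Frobenius norm. Put $V=1+\|A\|+\|e_z\|+\|e_y\|$. Induction over the layers gives $\|g_\theta\|\le CV$ and $\|g_\theta-g_{\theta^*}\|\le CrV$. It also shows that the two residuals in $\ell_\theta$ lie within $CrV$ of $e_z$ and $e_y$, so $|\ell_\theta-\ell_{\theta^*}|\le CrV^2$. Since $V$ is integrable, (i) follows. ∎

### A2.2 Neither Part Can Be Omitted

Let $A$ be uniform on $[0,1]$, let $\sigma_z=\sigma_y=1$ and $a=0$, and take

$$\mu_1=0,\qquad \mu_2(Z,A,w)=(w-1)s_n(A),\qquad w\in[\tfrac12,\tfrac32],\quad w^*=1.$$

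Here $s_n(u)$ is either $1$ or $1+n(1-n^3u)_+$. In both cases $\mu_2$ is a ReLU network with $O(\log n)$ bounded nonzero weights. Freeze all weights except $w$ and pad with zeros to $K_n=n^2$. With $\lambda_n=n^{-3/2}$ and $\sigma_0=1/n$, condition (2) holds for $c=2$ and either choice of $\sigma_1$ below.

Up to an additive constant,

$$q_{w,w'}=-\tfrac12\big(Y-(w-1)s_n(A)\big)^2,\qquad G(w\mid w')=-\tfrac12(w-1)^2\,\mathbb Es_n(A)^2.$$

Thus $M\equiv1$ and Assumption 3 holds. The variable $F_n=C(1+Y^2+s_n(A)^2)$ is uniformly integrable, and it bounds both $q_{w,w'}$ and its derivative in $w$. Also $\ell_w-q_{w,w'}=(1-Z^2)/2$. So Assumption 2 holds.

The target is $\psi(P_{\theta^*})=0$, and $\hat\psi=(\hat w-1)s_n(0)$ for the posterior mode $\hat w$. With probability at least $1-n^{-2}$, every $s_n(A_i)$ equals $1$. On that event the derivative of the log-posterior is

$$n(\bar Y+1-w)-w/\sigma_1^2+o(1)$$

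uniformly on $[\frac12,\frac32]$, where the narrow component of the prior is exponentially negligible. Moreover $\sqrt n\,\bar Y\sim N(0,1)$.

- **Without part (i).** Take $s_n(u)=1+n(1-n^3u)_+$ and $\sigma_1=1$, so that part (ii) holds. Then $\hat w-1=\bar Y+O_p(1/n)$, and $|\hat\psi|=(n+1)|\hat w-1|\overset p\to\infty$.
- **Without part (ii).** Take $s_n=1$ and $\sigma_1^2=3/n$, so that part (i) holds. Then $\hat w\overset p\to3/4$, and $\hat\psi\overset p\to-1/4$.
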